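# How Much Principal Components Overestimate Wright's Inbreeding Coefficient

Claude

*Autonomous unpublished manuscript*

Keywords: Inbreeding Coefficient, Principal Component Analysis, Separation Condition, Linkage Disequilibrium, Random Matrix Theory

## Abstract

For $n$ individuals from $K$ populations, François and Gain identified the mean of $F_{ST}$ over $L$ loci with the between-population variance of the scaled genotype matrix. They concluded that it lies within $O(K/L)$ of the proportion of variance on the first $K-1$ principal components. That conclusion assumes a separation condition, an unproved random matrix hypothesis, and $L$ proportional to $n$. In this study, we determine the error of the approximation.

Deterministic bounds first remove the separation condition. We then prove the required random matrix bound for unlinked loci and individuals exchangeable within populations, provided that minor allele counts are at least logarithmic and relative heterozygosities are bounded.

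Our main result is a formula for the error itself, at every level of differentiation. It allows independent linkage blocks, unequal heterozygosities and a growing number of populations. It requires that loci greatly outnumber individuals, that variants are not very rare, and that no block dominates. Under a nondegeneracy condition, its relative error tends to zero. For unlinked common variants in weakly differentiated populations, the formula shows that separation does not ensure an accuracy of order $K/L$ when $L\gg n$.

## Author summary

The variance explained by the leading principal components is often read as a value of $F_{ST}$. It is never smaller than the sample mean of $F_{ST}$. For randomly sampled individuals and many independent genomic regions, we calculate the excess from allele counts and local linkage disequilibrium. For well separated populations and unlinked loci, the excess is about $(K-1)/L$. Near the limit of detection, it can be much larger.

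## Introduction

Wright's coefficient $F_{ST}$ is the share of genetic diversity that lies between predefined populations [1, 2]. Principal component analysis (PCA) describes population structure without using the labels. For two populations, Patterson, Price and Reich [3] and McVean [4] linked the leading eigenvalue to $F_{ST}$.

François and Gain [5] treated $K$ populations. Their Theorem 1 expresses the mean of $F_{ST}$ through the eigenvalues of a between-population matrix. They transfer this identity to ordinary PCA, with error $O(K/L)$, under three assumptions:

- the between-population eigenvalues exceed the within-population ones;
- the latter have the size predicted by random matrix theory (RMT), a hypothesis supported by simulations;
- the ratio $L/n$ is constant.

Other work describes the eigenvalues themselves. For independent genotypes and fixed $K$, Bryc, Bryc and Silverstein [6] proved that the leading eigenvalues separate from the rest, and Bryc and Silverstein [7] obtained their fluctuations for proportional $n$ and $L$. In the proportional regime, Feldman and Rosset [8] recently established a Baik–Ben Arous–Péché transition [9] in a spatial Wright–Fisher model with independent loci. Outliers of signal-plus-noise matrices were located in [10], in [11] for extreme aspect ratios, and in [12] for nonhomogeneous noise. The difference between PCA and $F_{ST}$ is usually a vanishing fraction of either quantity, so leading-order limits for eigenvalues do not determine it.

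In this study, we estimate that difference directly. Theorems 1 and 2 recover the accuracy claimed in [5] without separation, and prove the RMT bound under explicit conditions. Theorem 3, the main result, evaluates the difference when $L\gg n$, uniformly from undetectable to strong differentiation. Its proof uses the matrix concentration theory of [12, 13] and Lehner's formula [14]. The additional steps are a resolvent estimate with relative error, a count of the eigenvalues at the spectral edge, and a comparison inequality that preserves relative errors in sums of eigenvalues.

## Results and Discussion

**Between and within-population matrices.** As in [5], genotypes $x_{i\ell}\in\{0,1\}$ are haploid, and all loci are polymorphic. Population $k$ contributes $n_k\ge2$ individuals. Put $c_k=n_k/n$, $d_k=n_k-1$, $n_{\min}=\min_k n_k$ and $r=K-1$, with $1\le r\le L$. Let $p_{k\ell}$ and $P_\ell$ be the sample allele frequencies in population $k$ and overall. Define

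$$s_{k\ell}=\frac{c_kp_{k\ell}(1-p_{k\ell})}{P_\ell(1-P_\ell)},\qquad F_\ell=1-\sum_k s_{k\ell},\qquad \bar F=\frac1L\sum_\ell F_\ell .$$

Thus $F_\ell$ is the value of $F_{ST}$ at locus $\ell$.

Let $Y$ have entries $(x_{i\ell}-P_\ell)/\sqrt{nP_\ell(1-P_\ell)}$. Its columns lie in $\mathcal B\oplus\mathcal W$. Here $\mathcal B$ is the $r$-dimensional space of centered vectors that are constant on populations, and $\mathcal W=\bigoplus_k\mathcal W_k$, where $\mathcal W_k$ consists of the centered vectors supported on population $k$. Write $Q_k$ for the projection on $\mathcal W_k$, and $B,W$ for the projections of $Y$ on $\mathcal B,\mathcal W$. Then

$$M=YY^T=\begin{pmatrix}A&E^T\\E&C\end{pmatrix},\qquad A=BB^T,\quad C=WW^T,\quad E=WB^T .$$

The decreasing eigenvalues of $M,A,C$ are denoted by $\lambda_j,a_j,\omega_j$. Theorem 1 of [5] is the identity $\operatorname{tr}A=L\bar F$. The error that we study is

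$$\Delta=\frac1L\sum_{j=1}^r\lambda_j-\bar F=\frac1L\sum_{j=1}^r(\lambda_j-a_j).$$

**Bounds for every genotype matrix.** Take a singular value decomposition $B=\sum_{j\le r}\sqrt{a_j}\,u_jv_j^T$. Let $\tau_j=\|Wv_j\|^2$ be the within-population variance along the $j$th between-population axis, and let $\tau=\sum_j\tau_j$.

**Theorem 1.** *For every genotype matrix,*

$$\tau\le L\Delta\le\min\left\{\sum_{j=1}^r\omega_j,\ \ \frac12\sum_{j=1}^r\Big(\sqrt{(a_j-\omega_1)^2+4a_j\tau_j}-(a_j-\omega_1)\Big)\right\}.$$

*In particular, if $a_r>\omega_1$, then $\tau\le L\Delta\le\tau/(1-\omega_1/a_r)$.*

This theorem is elementary. The inequality $\Delta\ge0$ underlies the spectral relaxation of $k$-means [15], and the last bound is a trace analogue of an inequality of Li and Li [16]. The separation condition of [5] is $a_r>\omega_1$. Their RMT hypothesis gives $\omega_1=O(1)$ when $L/n$ is constant, so the first upper bound yields $\Delta=O(K/L)$ without separation.

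**Sampling model.** From now on, the loci are divided into blocks $b$. We assume that the law of the data is unchanged when the rows of any one block are permuted within populations. Linkage disequilibrium inside a block is arbitrary. We call loci *unlinked* when every block is a single locus. The assumption holds in $F$-models and is preserved by filters on allele counts. It excludes relatedness or individual admixture that is shared across blocks.

All probabilities are conditional on the unordered list of haplotypes in each block and population. The blocks are then moved by independent uniform within-population permutations $\Pi_b$, and $B$ is fixed.

Let $W_b,B_b$ be the columns in block $b$. Put $C_b=W_bW_b^T$, $E_b=W_bB_b^T$ and $\tilde C_b=C_b-\sum_kd_k^{-1}\operatorname{tr}(Q_kC_b)Q_k$. The following quantities are computable from the data and do not depend on the permutations:

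$$\mu_k=\frac{\operatorname{tr}(Q_kC)}{d_k},\qquad S_{kk'}=\frac1{d_k}\sum_b\|Q_k\tilde C_bQ_{k'}\|_F^2,\qquad T_k=\sum_bE_b^TQ_kE_b,$$

$$\mu=\max_k\mu_k,\qquad \sigma^2=\max_k\sum_{k'}S_{kk'},\qquad R=\max_b\|C_b\|.$$

Let $V=(v_1,\dots,v_r)$, let $V_b$ be its rows in block $b$, and put $\bar\tau=\sum_b\|W_bV_b\|_F^2$. The leverages $\pi_\ell=\sum_jv_{j\ell}^2$ sum to $r$. Finally, let $m$ be the smallest minor allele count, and let

$$h=\max_k\frac1L\sum_\ell \frac{s_{k\ell}}{c_k}$$

be the largest relative heterozygosity. It is bounded whenever the sample proportions, or the minor allele frequencies, are bounded away from zero. We have $\mu\le2hL/n$.

**Finite samples.** The next result places no restriction on the relative sizes of $n$ and $L$.

**Theorem 2.** *Under the sampling model, the following hold.*

*(i) $\mathbb E\tau=\bar\tau$ and $\operatorname{Var}\tau\le2R\bar\tau/(n_{\min}-1)$.*

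*(ii) For $t>0$, $\omega_1\le\mu+\sigma\sqrt{2t}+2Rt/3$ with probability at least $1-ne^{-t}$.*

*(iii) For unlinked loci, there is a universal constant $C_0$ such that*

$$\frac1L\sum_\ell\pi_\ell(1-F_\ell)=\frac{\bar\tau}L\le\mathbb E\Delta\le\frac rL\,\mathbb E\omega_1\le C_0\,r\left(\frac1L+\frac hn+\frac{\log(n+L)}{mL}\right).$$

Part (iii) proves the upper bound in the RMT hypothesis, in expectation, when $h$ is bounded and $m\gtrsim\log(n+L)$. If also $L/n$ is constant and the $F_\ell$ stay away from 1, then $\mathbb E\Delta$ has exact order $K/L$.

Some condition on $m$ is necessary. Take two equal samples and $L=n$ singletons, each given to a random individual. Then $a_1$ is bounded, whereas $\lambda_1\ge\max_iM_{ii}$ diverges with the largest number of singletons carried by one individual.

Theorems 1 and 2 also give the constant for well separated populations. If $n\to\infty$, $a_r\gg\mu+R\log n$ and $n_{\min}\bar\tau\gg R$, then $\Delta=(1+o_P(1))\,\bar\tau/L$.

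**The error at every level of differentiation.** Assume $\sigma>0$. For $y\in(0,\infty)^K$, let

$$\phi_k(y)=\mu_k+y_k+\sum_{k'}\frac{S_{kk'}}{y_{k'}},\qquad x_+=\inf_y\max_k\phi_k(y).$$

For $x>x_+$, the system $\phi_k(y)=x$, $k\le K$, has a greatest positive solution $y(x)$ (Lemma 1). It is a quadratic vector equation of the kind studied in [17]. Put

$$\Theta(x)=\sum_k\frac{T_k}{y_k(x)}.$$

Let $\hat\lambda_j$ be the unique $x>x_+$ at which the $j$th largest eigenvalue of $A+\Theta(x)$ equals $x$. If there is none, set $\hat\lambda_j=x_+$. Our prediction for $L\Delta$ is

$$\Psi=\sum_{j=1}^r(\hat\lambda_j-a_j).$$

Every term is nonnegative, and only matrices of size at most $K$ are involved.

Two more parameters control the accuracy. Let $\rho\ge0$ be the least number with $E_b^TQ_kE_b\preceq\rho^2T_k$ for all $b,k$. It measures the influence of one block. Let $\nu^2=\max_k n_k^{-1}\sum_{i\in k}\sum_b(\tilde C_b)_{ii}^2$, which measures the effect of rare variants. Set

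$$\varepsilon=(K+\log n)^2\Big(\frac R\sigma+\rho\Big)+(K+\log^3n)\Big(\frac{\nu^2}{\sigma^2}+\frac1{n_{\min}}\Big).$$

**Theorem 3.** *For each $\theta\in(0,1)$ there is $c(\theta)>0$, depending on nothing else, with the following property. Under the sampling model, if $\sigma>0$ and $\varepsilon\le c(\theta)$, then with probability at least $1-1/n$,*

$$|L\Delta-\Psi|\le\theta\,(\Psi+\sigma N),\qquad N=\#\{j\le r:\hat\lambda_j<x_++\sigma\}.$$

*If moreover $T_k\succeq\kappa RA$ for all $k$ and some $\kappa\in(0,1]$, then $\sigma N\le6\Psi/\kappa$.*

Hence $L\Delta/\Psi\to1$ in probability whenever $\varepsilon\to0$ and either $N=0$ or $\kappa$ stays away from zero. No lower bound on $a_r$, and no gap between eigenvalues, is assumed.

For unlinked loci, with $b_\ell$ the $\ell$th column of $B$, direct calculation gives

$$\mu_k=\frac1{d_k}\sum_\ell s_{k\ell},\qquad S_{kk'}=\frac1{d_k}\sum_\ell s_{k\ell}\Big(s_{k'\ell}-\frac{1_{k=k'}s_{k\ell}}{d_k}\Big),\qquad T_k=\sum_\ell s_{k\ell}b_\ell b_\ell^T. \tag{1}$$

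Here $R\le1$, and $\nu^2\le2\mu/m$ because $W_{i\ell}^2\le2/m$. If $n_{\min}\ge3$, summing the rows of $S$ with weights $d_k$ gives $\sigma^2\ge(1-\bar F)^2L/(2n)$. If all $s_{k\ell}\ge\kappa$, the last condition of Theorem 3 holds, and $\rho^2\le\max_\ell\pi_\ell/\kappa$ because $b_\ell b_\ell^T\preceq\pi_\ell A$. For fixed $K$, bounded $h$ and $\bar F$ away from 1, we therefore have $\varepsilon\to0$ as soon as

$$L\gg n\log^4n,\qquad \min(m,n_{\min})\gg\log^3n,\qquad \rho\ll\log^{-2}n.$$

**Weakly differentiated populations.** The prediction has a closed form in the following case.

**Corollary.** *Let loci be unlinked, $K$ be fixed and $n\to\infty$, with $n\log^5n\le L=o(n^2)$. Suppose that sample proportions and minor allele frequencies stay away from zero, that $\bar F=O(1/n)$, that $\max_\ell F_\ell\to0$, and that $\max_\ell\pi_\ell=o(\log^{-4}n)$. With $f_j=a_j/L-1/n$,*

$$\Delta=(1+o_P(1))\sum_{j=1}^rg(f_j),\qquad g(f)=\begin{cases}\dfrac1L+\dfrac1{nLf},&f>1/\sqrt{nL},\\[2mm]\dfrac2{\sqrt{nL}}-f,&f\le1/\sqrt{nL}.\end{cases}$$

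*Moreover, $\omega_1/L=1/n+(2+o_P(1))/\sqrt{nL}$.*

For noise with independent, identically distributed entries, the analogous eigenvalue transition is due to Feldman [11].

When $K=2$, the transition occurs at $\bar F=1/n+1/\sqrt{nL}$. This is the threshold of [3] once the sampling contribution $1/n$ is subtracted. The separation condition requires about twice as large a value of $f_1$, yet it does not ensure the accuracy $O(K/L)$. Indeed, at $f_1=3/\sqrt{nL}$ it holds with probability tending to one, while $\Delta\sim1/(3\sqrt{nL})\gg1/L$. In the setting of the corollary, the error is of order $1/L$ exactly when $f_r\gtrsim1/n$.

**Brief example.** In the three-population simulation of [5], $L=9740$ and the reported difference is $9.54\%-9.52\%=0.02\%$. Theorem 2 gives $\bar\tau/L\le2/L\approx0.021\%$, and the factor $1/(1-\omega_1/a_r)$ is about $1.2$.

For the CEU–ASW pair, their table gives $\Delta=0.32\%$, $a_1/L=4.55\%$ and $\omega_1/L=0.75\%$. Taking these figures at face value, Theorem 1 places $\tau/L$ between about $0.27\%$ and $0.32\%$. Most of the discrepancy is thus variation within the samples along the axis that separates them, as expected when admixture proportions vary.

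**Conclusions.** When $L$ is proportional to $n$, the accuracy $O(K/L)$ needs no separation, and the RMT bound follows from the conditions on allele counts given after Theorem 2. When $L\gg n$, Theorem 3 evaluates the error on both sides of the transition. That theorem does not cover proportional $n$ and $L$, or data dominated by very rare variants. There we obtain the constant only for well separated populations.

Theorems 1, 2(i), 2(ii) and 3 use neither the binary coding nor the scaling. They also apply to unscaled PCA, with the mean of $D_{ST}/2$ in place of $\bar F$, and to surrogate genotypes that satisfy the sampling model.

## Methods

**Proof of Theorem 1.** For a symmetric matrix $H$, let $\Sigma_r(H)$ be the sum of its $r$ largest eigenvalues. Since $Y^TY=B^TB+W^TW$, Ky Fan's maximum principle applied to $v_1,\dots,v_r$ gives $L\Delta\ge\tau$. Subadditivity of $\Sigma_r$ gives $L\Delta\le\sum_{j\le r}\omega_j$.

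Next, put $e_j=Eu_j$, so that $e_j\perp\mathcal B$ and $\|e_j\|^2=a_j\tau_j$. As $C\preceq\omega_1I$,

$$M-\omega_1I\preceq\sum_j\Gamma_j,\qquad\Gamma_j=(a_j-\omega_1)u_ju_j^T+u_je_j^T+e_ju_j^T.$$

The trace of the positive part, $\operatorname{tr}H_+=\max_{0\preceq U\preceq I}\operatorname{tr}UH$, is monotone and subadditive. Hence $\Sigma_r(M)\le r\omega_1+\sum_j\operatorname{tr}(\Gamma_j)_+$. The number $\operatorname{tr}(\Gamma_j)_+$ is the larger root of $z^2-(a_j-\omega_1)z-a_j\tau_j$, which gives the second upper bound. When $a_j>\omega_1$, its $j$th term is at most $a_j\tau_j/(a_j-\omega_1)$. ∎

**Averages over permutations.** The spaces $\mathcal W_k$ are nontrivial, absolutely irreducible and pairwise inequivalent representations of the group of within-population permutations. By Schur's lemma, $\mathbb EE_b=0$, $\mathbb E\tilde C_b=0$, and every invariant matrix on $\mathcal W$ is a combination of the $Q_k$. With $\tilde C=C-\mathbb EC$, taking traces gives

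$$\mathbb EC=\sum_k\mu_kQ_k,\qquad \mathbb E\Big[\tilde C\Big(\sum_kz_kQ_k\Big)\tilde C\Big]=\sum_k(Sz)_kQ_k,\qquad\mathbb E[E^TQ_kE]=T_k. \tag{2}$$

Also $\|\tilde C_b\|\le R$. Since $\mathbb E\tilde C_b^2\preceq\mathbb EC_b^2\preceq R\,\mathbb EC_b$, we have $\sigma^2\le R\mu$.

We also use Schur's orthogonality relations. If a real orthogonal representation is a sum of inequivalent absolutely irreducible spaces, with projections $\mathsf P_\xi$, then

$$\mathbb E(\operatorname{tr}\Pi G)^2=\sum_\xi\frac{\|\mathsf P_\xi G\mathsf P_\xi\|_F^2}{\operatorname{rank}\mathsf P_\xi}. \tag{3}$$

**Proof of Theorem 2.** (i) With $G_b=W_bV_b$, we have $\tau=\bar\tau+2\sum_{b<b'}\langle G_b,G_{b'}\rangle$. The terms of the sum are centered and uncorrelated. Put $U_k=\sum_bG_b^TQ_kG_b$. By (3), $\operatorname{Var}\tau\le2\sum_k\operatorname{tr}(U_k^2)/d_k$. Now use $U_k\preceq R\sum_bV_b^TV_b=RI$ and $\sum_k\operatorname{tr}U_k=\bar\tau$.

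(ii) The matrix Bernstein inequality [18, Theorem 1.4] concerns sums of independent centered symmetric matrices of size $n$ and norm at most $R$, whose squares have total expectation of norm $\sigma^2$. It bounds the probability that the largest eigenvalue exceeds $u$ by $n\exp\{-u^2/(2\sigma^2+2Ru/3)\}$. Apply it to $\tilde C$.

(iii) The formula for $\bar\tau$ follows because column $\ell$ of $W$ has squared norm $1-F_\ell$. By Theorem 1, it remains to bound $\mathbb E\omega_1$. We compare sampling with and without replacement, in the spirit of Hoeffding [19].

Fix a locus and a population of size $q$, and list the corresponding entries of $W$ in a fixed order as $w_1,\dots,w_q$. They sum to zero. Draw a uniform map $\chi$ from $\{1,\dots,q\}$ to itself. For each value $j$ in its image, choose a uniform preimage $i$ and set $\psi(i)=j$. Complete $\psi$ to a permutation uniformly at random.

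The law of $(\chi,\psi)$ is invariant under relabelling of the domain and of the range, so $\psi$ is uniform. The two maps agree at as many points as the image of $\chi$ has elements. Therefore, given $\psi$, we have $\chi(i)=\psi(i)$ with probability $1-(1-1/q)^q$, and otherwise $\chi(i)$ is uniform on the other values. It follows that

$$\mathbb E[w_{\chi(i)}\mid\psi]=\big(1-(1-1/q)^{q-1}\big)\,w_{\psi(i)},$$

and the factor is at least $1/2$.

Do this independently for all loci and populations. The entries $w_{\psi(i)}$ form $W$, and the entries $w_{\chi(i)}$ form a matrix $\Xi$ with independent centered entries. For an independent copy $\Xi'$, Jensen's inequality gives

$$\mathbb E\omega_1\le4\,\mathbb E\|\Xi\|^2\le4\,\mathbb E\|\Xi-\Xi'\|^2.$$

The entries of $\Xi$ have modulus at most $\sqrt{2/m}$ and variances $s_{k\ell}/n_k$. These variances sum to at most $1$ in each column and at most $\mu$ in each row.

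By [20, Corollary 3.12], a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $s_*$, with row variance sums at most $s^2$, has norm above $3s+u$ with probability at most $d\exp(-u^2/(C_1s_*^2))$. Here $C_1$ is universal. Apply this to the symmetric dilation of $\Xi-\Xi'$ and integrate. This bounds $\mathbb E\omega_1$ by a universal multiple of $1+\mu+\log(n+L)/m$, and $\mu\le2hL/n$. ∎

**Two deterministic lemmas.** In Lemmas 1–4 and the proof of the first assertion of Theorem 3, we rescale $Y$ so that $\sigma=1$. Inequalities between vectors are coordinatewise.

**Lemma 1.** *We have $\mu\le x_+\le\mu+2$. For $x>x_+$, the set $\{y>0:\phi_k(y)\le x\text{ for all }k\}$ has a greatest element $y(x)$, and $\phi_k(y(x))=x$ for all $k$. Each function $y_k$ is continuous, and $y_k(x)/(x-x_+)$ is nonincreasing. For $\delta>0$,*

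$$y_k(x+\delta)\ge y_k(x)+\delta,\qquad x-x_+\le y_k(x)\le x-\mu_k.$$

*Proof.* The lower bound on $x_+$ is immediate, and the vector of ones gives the upper bound.

The set is nonempty, satisfies $y_k\le x-\mu_k$, and is stable under coordinatewise maxima and increasing limits. It therefore has a greatest element. If $\phi_k(y(x))<x$, we could increase $y_k$ slightly and remain in the set, so equality holds.

Adding $\delta$ to all coordinates increases each $\phi_k$ by at most $\delta$. This gives $y_k(x+\delta)\ge y_k(x)+\delta$, and hence $y_k(x)\ge x-x_+$. Convexity of the $\phi_k$ makes each $y_k$ a positive concave function on $(x_+,\infty)$, which gives the remaining claims. ∎

Consequently, the $j$th eigenvalue of $A+\Theta(x)$ minus $x$ is continuous and strictly decreasing. Thus $\hat\lambda_j$ is well defined, and $\hat\lambda_j\ge a_j$.

Let $M_s$ be $M$ with $E$ replaced by $sE$, and put $\mathcal E(s)=\Sigma_r(M_s)-\operatorname{tr}A$.

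**Lemma 2.** *The function $\mathcal E(s)/s^2$ is nonincreasing on $(0,\infty)$.*

*Proof.* It suffices to show $\mathcal E(s)\le s^2\mathcal E(1)$ for $s\ge1$ and every symmetric block matrix $M$. Let $x=\lambda_r$, and split $M-xI=U^+-U^-$ into positive and negative parts. Then

$$\Sigma_r(M)=rx+\operatorname{tr}U^+,\qquad\operatorname{tr}A=rx+\operatorname{tr}U^+_{11}-\operatorname{tr}U^-_{11},$$

so $\mathcal E(1)=\operatorname{tr}U^+_{22}+\operatorname{tr}U^-_{11}$. Now

$$M_s-xI=\begin{pmatrix}U^+_{11}+(s^2-1)U^-_{11}&sU^+_{12}\\sU^+_{21}&s^2U^+_{22}\end{pmatrix}-\begin{pmatrix}s^2U^-_{11}&sU^-_{12}\\sU^-_{21}&U^-_{22}+(s^2-1)U^+_{22}\end{pmatrix}.$$

Both matrices are positive semidefinite. Thus $\Sigma_r(M_s)$ is at most $rx$ plus the trace of the first one. Subtracting $\operatorname{tr}A$ gives $s^2\mathcal E(1)$. ∎

**Input from random matrix theory.** Let $H$ be a real symmetric $d\times d$ matrix that is the sum of a constant matrix and independent centered symmetric matrices of norm at most $R_H$. Write $\tilde H=H-\mathbb EH$, and put

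$$\sigma_H^2=\|\mathbb E\tilde H^2\|,\qquad v_H^2=\sup_{\|J\|_F\le1}\operatorname{Var}(\operatorname{tr}JH),$$

$$\Lambda(H)=\inf_{\Omega\succ0}\lambda_{\max}\big(\mathbb EH+\Omega^{-1}+\mathbb E[\tilde H\Omega\tilde H]\big).$$

With probability at least $1-(d+1)e^{-t}$,

$$|\lambda_{\max}(H)-\Lambda(H)|\le C_2\Big(\sqrt{v_H\sigma_H}\,\log^{3/4}d+v_H\sqrt t+R_H^{1/3}\sigma_H^{2/3}t^{2/3}+R_Ht\Big), \tag{4}$$

where $C_2$ is universal. This combines [12, Corollary 2.3] with the universality theorem of [13], restated as [12, Theorem 2.4], and Lehner's formula [14], stated as [12, equation (1.6)]. Their parameter $\sigma_*$ is at most $v_H$.

To apply (4), we need the following bound, valid for $n_{\min}\ge6$:

$$v_C^2\le2\nu^2+4/n_{\min}. \tag{5}$$

To prove it, decompose the symmetric matrices on $\mathcal W$ under conjugation by permutations. Apart from the multiples of the $Q_k$, on which $\tilde C_b$ has no component, there are three kinds of irreducible spaces, all inequivalent:

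- the matrices $Q_k\operatorname{diag}(u)Q_k$ with $u\in\mathcal W_k$, of dimension $d_k$;
- the matrices on $\mathcal W_k$ with zero diagonal, of dimension $n_k(n_k-3)/2$;
- the off-diagonal blocks joining $k$ and $k'$, of dimension $d_kd_{k'}$.

By (3), $v_C^2$ is at most the largest, over these spaces, of the sum over $b$ of the squared norm of the component of $\tilde C_b$, divided by the dimension.

A matrix of the first kind has diagonal $(1-2/n_k)u$ and squared norm $(1-2/n_k)\|u\|^2$. The first kind therefore contributes at most $n_k^2\nu^2/((n_k-2)d_k)\le2\nu^2$. The other kinds contribute at most $2d_kS_{kk}/(n_k(n_k-3))$ and $2S_{kk'}/d_{k'}$. Both are at most $4/n_{\min}$, which proves (5).

**A resolvent estimate with relative error.** In the next lemma, the $E_b$ may be arbitrary linear maps from $\mathbb R^r$ to $\mathcal W$, each moved by $\Pi_b$. The quantities $T_k,\Theta,\rho,\varepsilon$ are defined from these maps, and $E=\sum_bE_b$.

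**Lemma 3.** *Let $0<\theta\le1/4$, and let $\varepsilon$ be small enough in terms of $\theta$. Suppose that some $T_k$ is nonzero. For each fixed $x\ge x_++\theta$, with probability at least $1-1/(3Kn)$, we have $\omega_1<x$ and*

$$(1-2\theta)\,\Theta(x)\preceq E^T(xI-C)^{-1}E\preceq(1+2\theta)\,\Theta(x).$$

*Proof.* Write $y=y(x)$, so that $y_k\ge\theta$. Fix $u$ with $u^T\Theta(x)u=1$. Put $e=Eu$ and $t_k=u^TT_ku$, so that $\sum_kt_k/y_k=1$. With $D=\sum_ky_k^{-1/2}Q_k$, consider on $\mathbb R\oplus\mathcal W$ the matrix

$$H_\alpha=\begin{pmatrix}-\alpha&e^TD\\De&D(C-xI)D\end{pmatrix}.$$

It is negative definite exactly when $\omega_1<x$ and $e^T(xI-C)^{-1}e<\alpha$.

We have $\|D\|^2\le1/\theta$, $\|DE_bu\|\le\rho$ and $\mathbb Eee^T=\sum_kt_kQ_k/d_k$. Together with (2), these give

$$R_H\le\rho+R/\theta,\qquad\sigma_H^2\le1+\theta^{-2},\qquad v_H\le\frac2{\sqrt{n_{\min}-1}}+\frac{v_C}\theta.$$

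Take $t=5(K+\log n)$. By (5), the right side of (4) is at most $C_\theta\varepsilon^{1/4}$, uniformly in $x,u,\alpha$.

The function minimized in $\Lambda(H_\alpha)$ is convex in $\Omega$ and invariant under permutations. Averaging over the group, we may take $\Omega=\zeta\oplus\sum_k(y_k/z_k)Q_k$ with $\zeta,z_k>0$. By (2),

$$\Lambda(H_\alpha)=\inf_{\zeta,z}\max\left\{\frac1\zeta-\alpha+\sum_k\frac{t_k}{z_k},\ \ \max_k\frac{\phi_k(z)-x+\zeta t_k/d_k}{y_k}\right\}. \tag{6}$$

Put $\delta=\theta^2/8$, $\beta=\theta^3/32$ and $z^*=(1-\beta)y(x-\delta)$. Lemma 1 gives $y(x-\delta)\ge(1-\theta/8)y$, so $z^*\ge(1-\theta/4)y$. Since the rows of $S$ sum to at most 1,

$$\phi_k(z^*)\le x-\delta-\beta y_k(x-\delta)+2\beta/\theta\le x-\beta y_k/2. \tag{7}$$

Use $z=z^*$ and $\zeta=3/\theta$ in (6), with $\alpha=1+\theta$. The first entry is at most $-\theta/3$, and the others are at most $-\beta/2+3/(\theta d_k)$. For small $\varepsilon$, it follows that $\Lambda(H_{1+\theta})\le-\beta/4$.

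We claim also that $\Lambda(H_{1-\theta})\ge\theta\beta/4$. Otherwise, some $z$ satisfies

$$\phi_k(z)\le x+\theta\beta y_k/4\quad\text{for all }k,\qquad\sum_kt_k/z_k<1-\theta+\theta\beta/4.$$

By convexity and (7), the vector $(1-\theta/2)z+(\theta/2)z^*$ has $\phi_k\le x$ for all $k$. It is therefore at most $y$. This implies $\sum_kt_k/z_k\ge1-\theta/2$, a contradiction.

For small $\varepsilon$, (4) now gives $\lambda_{\max}(H_{1+\theta})<0<\lambda_{\max}(H_{1-\theta})$, outside an event of probability at most $4ne^{-t}$. Then $\omega_1<x$ and $|e^T(xI-C)^{-1}e-1|\le\theta$.

Apply this to $u=\Theta(x)^{-1/2}u_0$, where $u_0$ runs over a $1/4$-net of the unit sphere in the range of $\Theta(x)$. The net can have at most $9^r$ points, and passing to the whole sphere at most doubles the error. The map $E$ vanishes on the kernel of $\Theta(x)$. Finally, $4n9^re^{-t}\le1/(3Kn)$. ∎

**Eigenvalues at the edge.** Inequality (4) locates one eigenvalue near $x_+$. For undetectable axes, we need $r$ of them.

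**Lemma 4.** *Let $0<\theta\le1/4$, and let $\varepsilon$ be small enough in terms of $\theta$. With probability at least $1-2/(3n)$,*

$$x_+-\theta\le\omega_r\le\omega_1<x_++\theta.$$

*Proof.* Put $\delta=\theta^3/5000$, $x_1=x_++\delta$ and $x_2=x_++2\delta$. For each $k$, choose an isometry $U:\mathbb R^r\to\mathcal W_k$, which exists for small $\varepsilon$. Set the original $E_b$ to zero, and add $J$ independent auxiliary blocks with $C_b=0$ and $E_b=J^{-1/2}\Pi_bU$. Call the sum of these maps $E^{(k)}$.

This leaves $C$ unchanged and gives $\Theta(x)=I/y_k(x)$. It also gives $\rho=J^{-1/2}$, which is as small as we wish. Apply Lemma 3, with $\delta$ in place of $\theta$, at $x_1$ and $x_2$ for every $k$. All $2K$ conclusions hold with the stated probability, and they include $\omega_1<x_1$.

On this event, suppose that $\omega_r<x_+-\theta$. For each $k$, there is a unit vector $u$ such that $e=E^{(k)}u$ is orthogonal to the first $r-1$ eigenvectors of $C$. The spectral decomposition gives

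$$e^T(x_1I-C)^{-1}e\le(1+\delta/\theta)\,e^T(x_2I-C)^{-1}e.$$

Write $y_k(x_2)=(1+\eta_k)y_k(x_1)$. Lemma 3 then yields

$$0\le\eta_k\le\Big(1+\frac\delta\theta\Big)\frac{1+2\delta}{1-2\delta}-1\le\frac{7\delta}\theta.$$

Lemma 1 gives $\eta_ky_k(x_1)\ge\delta$, so $y_k(x_1)\ge\theta/7$.

Now extrapolate to the positive vector $z=3y(x_1)-2y(x_2)$. It satisfies

$$\frac1{z_k}-\frac3{y_k(x_1)}+\frac2{y_k(x_2)}=\frac{6\eta_k^2}{y_k(x_1)(1-2\eta_k)(1+\eta_k)}\le\frac{4116\,\delta^2}{\theta^3}<\delta.$$

Since $\phi_k(y(x_i))=x_i$, we obtain $\phi_k(z)<3x_1-2x_2+\delta=x_+$ for every $k$. This contradicts the definition of $x_+$. ∎

**Proof of Theorem 3.** Take $\theta\le1/4$ and put $x_j=\max(\hat\lambda_j,x_++\theta)$. With probability at least $1-1/n$, Lemma 4 holds and the inequalities of Lemma 3 hold at $x_1,\dots,x_r$. If all $T_k$ vanish, then $E=0$ and those inequalities are trivial.

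For $x>\omega_1$, the matrix $M_s-xI$ is congruent to the direct sum of a negative definite matrix and

$$A+s^2E^T(xI-C)^{-1}E-xI. \tag{8}$$

First take $s^2=1/(1+2\theta)$. At $x=x_j$, the matrix (8) is at most $A+\Theta(x_j)-x_jI$, whose $j$th eigenvalue is nonpositive. The $j$th eigenvalue of $M_s$ is thus at most $x_j$, and $\mathcal E(s)\le\Psi+\theta N$.

Next take $s^2=1/(1-2\theta)$. If $x_j=\hat\lambda_j$, the $j$th eigenvalue of (8) at $x_j$ is nonnegative, so that of $M_s$ is at least $\hat\lambda_j$. Otherwise, by interlacing, the $j$th eigenvalue of $M_s$ is at least $\omega_r\ge x_+-\theta\ge\hat\lambda_j-2\theta$. Hence $\mathcal E(s)\ge\Psi-2\theta N$.

Since $L\Delta=\mathcal E(1)$, Lemma 2 gives

$$(1-2\theta)(\Psi-2\theta N)\le L\Delta\le(1+2\theta)(\Psi+\theta N).$$

Replacing $\theta$ by $\theta/4$ and restoring $\sigma$ proves the first assertion.

For the second assertion, let $\hat\lambda_j<x_++\sigma\le\mu+3\sigma$, and choose $k$ with $\mu_k=\mu$. For $\hat\lambda_j<x<\mu+3\sigma$, we have $y_k(x)\le3\sigma$, so $x\ge a_j(1+\kappa R/(3\sigma))$. Therefore $\hat\lambda_j-a_j\ge\kappa Ra_j/(3\sigma)$.

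Also $\hat\lambda_j\ge\mu\ge\sigma^2/R$, and $R\le\sigma$ for small $\varepsilon$. If $a_j\ge\hat\lambda_j/2$, then $\hat\lambda_j-a_j\ge\kappa\sigma/6$. If not, then $\hat\lambda_j-a_j\ge\sigma/2$. Summing over these $j$ completes the proof. ∎

**Proof of the Corollary.** Put $\gamma=L/n$. The assumptions give $|p_{k\ell}-P_\ell|=O(\sqrt{F_\ell})$, and so $s_{k\ell}=c_k(1+O(\sqrt{F_\ell}))$. By (1), and because $\gamma=o(n)$,

$$\mu_k=\gamma+O(\gamma\bar F^{1/2}+\gamma/n)=\gamma+o(\sqrt\gamma),\qquad\sum_{k'}S_{kk'}=(1+o(1))\gamma.$$

Likewise, $T_k$ lies between $(1-o(1))c_kA$ and $(1+o(1))c_kA$. The estimates following (1) show that $\varepsilon\to0$ and that $\kappa$ can be taken constant. Thus $L\Delta=(1+o_P(1))\Psi$.

Constant vectors $y$ give an upper bound for $x_+$ and a lower bound for $y(x)$. Evaluating $\phi_k(y)$ at an index where $y_k$ is largest gives the reverse bounds. Hence $x_+=\gamma+(2+o(1))\sqrt\gamma$, and Lemma 4 gives the statement on $\omega_1$. The same comparison shows that, uniformly for $z$ bounded away from 2 from above,

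$$y_k(\gamma+z\sqrt\gamma)=(1+o(1))\,\eta\sqrt\gamma,\qquad\text{where }\eta>1\text{ and }\eta+1/\eta=z.$$

Write $a_j=\gamma+u\sqrt\gamma$ and $\hat\lambda_j=\gamma+z_j\sqrt\gamma$. At $x=\gamma+z\sqrt\gamma$, the $j$th eigenvalue of $A+\Theta(x)$ minus $x$ equals

$$\sqrt\gamma\,\Big(u-z+(1+o(1))\frac{a_j}{\gamma\eta}\Big).$$

Pass to a subsequence along which $u$ converges in $[-\infty,\infty]$.

- If the limit is at most 1, this expression is eventually negative for every fixed $z>2$, so $z_j\to2$.
- If the limit is finite and larger than 1, the bracket is $u-\eta+o(1)$, so $z_j-u\sim1/u$.
- If the limit is $+\infty$, then $z_j\ge u$ and $a_j=O(\gamma)$ give $\eta\sim u$ at $z_j$, so $z_j-u\sim a_j/(\gamma u)$.

In every case, $(\hat\lambda_j-a_j)/L=(z_j-u)/\sqrt{nL}\sim g(f_j)$. ∎

## References

[1] Wright S. The interpretation of population structure by $F$-statistics with special regard to systems of mating. Evolution. 1965;19:395-420.

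[2] Nei M. Analysis of gene diversity in subdivided populations. Proc Natl Acad Sci USA. 1973;70:3321-3323.

[3] Patterson N, Price AL, Reich D. Population structure and eigenanalysis. PLoS Genet. 2006;2:e190.

[4] McVean G. A genealogical interpretation of principal components analysis. PLoS Genet. 2009;5:e1000686.

[5] François O, Gain C. A spectral theory for Wright's inbreeding coefficients and related quantities. PLoS Genet. 2021;17:e1009665.

[6] Bryc K, Bryc W, Silverstein JW. Separation of the largest eigenvalues in eigenanalysis of genotype data from discrete subpopulations. Theor Popul Biol. 2013;89:34-43.

[7] Bryc W, Silverstein JW. Singular values of large non-central random matrices. arXiv:1802.02960.

[8] Feldman MJ, Rosset S. A high-dimensional theory of PCA in spatial population genetics. arXiv:2612.29368.

[9] Baik J, Ben Arous G, Péché S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann Probab. 2005;33:1643-1697.

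[10] Benaych-Georges F, Nadakuditi RR. The singular values and vectors of low rank perturbations of large rectangular random matrices. J Multivar Anal. 2012;111:120-135.

[11] Feldman MJ. Spiked singular values and vectors under extreme aspect ratios. arXiv:2104.15127.

[12] Bandeira AS, Cipolloni G, Schröder D, van Handel R. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

[13] Brailovskaya T, van Handel R. Universality and sharp matrix concentration inequalities. Geom Funct Anal. 2024;34:1734-1838.

[14] Lehner F. Computing norms of free operators with matrix coefficients. Amer J Math. 1999;121:453-486.

[15] Zha H, He X, Ding C, Gu M, Simon HD. Spectral relaxation for K-means clustering. Adv Neural Inf Process Syst. 2001;14.

[16] Li CK, Li RC. A note on eigenvalues of perturbed Hermitian matrices. Linear Algebra Appl. 2005;395:183-190.

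[17] Ajanki O, Erdős L, Krüger T. Quadratic vector equations on complex upper half-plane. Mem Amer Math Soc. 2019;261(1261).

[18] Tropp JA. User-friendly tail bounds for sums of random matrices. Found Comput Math. 2012;12:389-434.

[19] Hoeffding W. Probability inequalities for sums of bounded random variables. J Am Stat Assoc. 1963;58:13-30.

[20] Bandeira AS, van Handel R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann Probab. 2016;44:2479-2506.
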